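\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{{\rm dist}}
\newcommand{\dom}{{\rm dom}\,}

\begin{document}

\title{Sharpness of the Order $4/3$ for Cubic Regularization with a Sufficient Decrease Test in Composite Kurdyka-{\L}ojasiewicz Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qian and Pan proved that the cubic regularized proximal Newton method with a sufficient decrease test converges with Q-order $2/(3\theta)$ on composite problems of Kurdyka-{\L}ojasiewicz (KL) exponent $\theta\in(0,2/3)$, hence with order $4/3$ for $\theta=1/2$. We show that this order is exact, and that no choice of stationary points of the subproblems can improve it. Given $\theta$ and the interval from which the trial regularization parameters are drawn, we construct a convex problem in $\mathbb{R}^4$, split into a nonconvex cubic polynomial and a convex term, and an open set of initial points from which \emph{every} run has Q-order exactly $2/(3\theta)$. For tensor methods of any even order $p$, the same construction gives exactly $\frac{p}{\theta(p+1)}$ for $\theta\in(0,\frac{p}{p+1})$. For $p=2$ and $\theta=1/2$, the order $4/3$ also occurs in minimizing a cubic polynomial over a compact convex set, and R-orders arbitrarily close to $4/3$ occur with linear and convex quadratic constraints only. In contrast, if the nonsmooth term is piecewise linear-quadratic, the Hessian is locally Lipschitz and $\theta=1/2$, then convergence to a local minimizer is Q-quadratic, provided that the subproblems are solved globally with bounded parameters.
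\end{abstract}

\medskip
\noindent
{\bf AMS:} 90C26; 49M15; 65K05

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ be a Euclidean space, and consider the composite problem
\begin{equation}\label{prob}
 \min_{x\in\mathbb{X}}F(x):=f(x)+g(x),
\end{equation}
where $f$ is smooth and $g\!:\mathbb{X}\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc). Extending the scheme of Attouch et al. \cite{Attouch13}, Qian and Pan \cite{QianPan} studied the sequences with the following properties, where $a,b,p>0$:
\begin{description}
 \item[H1.] $F(x^{k+1})+a\|x^{k+1}-x^k\|^{p+1}\le F(x^k)$ for all $k$;
 \item[H2.] $\dist(0,\partial F(x^{k+1}))\le b\|x^{k+1}-x^k\|^{p}$ for all $k$;
 \item[H3.] some subsequence satisfies $x^{k_j}\to\widetilde{x}$ and $F(x^{k_j})\to F(\widetilde{x})$.
\end{description}
When $F$ is a KL function of exponent $\theta\in(0,\frac{p}{p+1})$, they proved convergence with the first of the two orders
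\begin{equation}\label{orders}
 \beta:=\frac{p}{\theta(p+1)}\qquad{\rm and}\qquad\nu:=\frac{p(1-\theta)}{\theta},
\end{equation}
which satisfy $1<\beta<\nu$. Their main application is the cubic regularization (CR) method for \eqref{prob}, where $p=2$. For $\theta=1/2$ this gives $\beta=4/3$, whereas $\nu=2$ is the order that one expects of a Newton-type method. We ask whether this gap belongs to the analysis or to the method.

\subsection{Main Motivations}\label{sec1.1}

Earlier work suggests that the gap belongs to the analysis. For $g\equiv0$, Nesterov and Polyak \cite[Theorem 7]{Nesterov06} obtained the order $4/3$ for the objective values of gradient-dominated functions, and Zhou et al. \cite{Zhou18} treated general KL exponents. Yue et al. \cite{Yue19} proved Q-quadratic convergence under a local error bound. Rebjock and Boumal \cite{Rebjock} showed that, at local minimizers of $C^2$ functions, the error bound, the KL property of exponent $1/2$ and the Morse-Bott property are equivalent, and that adaptive CR converges quadratically under any of them. Thus, at minimizers of smooth problems, $4/3$ can be replaced by $2$. Li et al. \cite{LMZ} also observed that superlinear orders derived from the KL inequality need not be tight.

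For composite problems, the order $\nu$ is known under additional structure. Doikov and Nesterov \cite{Doikov22} obtained it for uniformly convex problems with a sufficiently large regularization parameter. For an inexact CR method with a convex $g$, Liu, Pan and Qian \cite{LPQ} proved the order $4/3$ under the KL property of exponent $1/2$, and the order $2$ under an error bound for a set of second-order stationary points. These results leave open whether the second-order hypothesis can be dropped.

The lower bounds that we know of concern other phenomena. The slow examples for adaptive regularization, such as those in \cite{Toint24}, address global complexity. Welzel et al. \cite{Welzel} established sharp local orders for adaptive tensor methods at isolated, uniformly convex minimizers, and showed that rejected steps can lower the order per iteration. We know of no published example in which CR, with its parameter bounded away from zero, attains the order $4/3$.

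It is easy to write down a slow sequence satisfying H1-H3, by letting it slide along a set of minimizers. This says little about CR, because the regularization term penalizes such sliding. Moreover, the method of \cite{QianPan} leaves the user free to choose a trial parameter in $[L_{\min},L_{\max}]$ and any stationary point of the subproblem that decreases the model. A lower bound for the method should hold for all of these choices.

\subsection{Our Contributions}\label{sec1.2}

We consider the CR method of \cite{QianPan} and its direct extension to Taylor models of even order $p$ (Algorithm \ref{alg}). The subproblems are solved to exact stationarity. The interval $[L_{\min},L_{\max}]\subset(0,\infty)$ is arbitrary, and our examples depend on it.
\begin{itemize}
 \item For every even $p$ and every $\theta\in(0,\frac{p}{p+1})$, we construct a problem in $\mathbb{R}^4$ with a polynomial $f$ and with convex $g$ and $F$, such that $F$ satisfies the KL inequality of exponent $\theta$ globally. From an open set of initial points, every run accepts every trial step and converges with Q-order exactly $\beta$ (Corollary \ref{cor-exact}). The objective values have the same order. Hence the order in \cite[Theorem 4.1 (ii)]{QianPan} is optimal for the CR method. For $\theta=1/2$, the order $\frac{2p}{p+1}$ stays below $2$ however large $p$ is.

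 \item For $p=2$ and $\theta=1/2$, the same conclusion holds for a nonconvex cubic polynomial on a compact convex set in $\mathbb{R}^8$. If only linear and convex quadratic constraints are allowed, every run from an open set can still be forced to have an R-order arbitrarily close to $4/3$, in sufficiently high dimension (Corollary \ref{cor-quad}). These problems satisfy a Lipschitzian error bound for their sets of stationary points. So such a bound cannot replace the second-order hypothesis in a quadratic convergence theorem for this method.

 \item For $p=2$, no such example exists with a piecewise linear-quadratic $g$, and in particular with linear constraints. For such $g$ and a locally Lipschitz Hessian, a run with global subproblem minimizers and bounded parameters that converges to a local minimizer has Q-order at least $\nu$, however small $L_{\min}>0$ is (Theorem \ref{thm-plq}).
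\end{itemize}

\section{Preliminaries}\label{sec2}

We write $\partial$ for the limiting subdifferential \cite[Definition 8.3]{RW98} and $\chi_C$ for the indicator function of a set $C$. A point $x$ is stationary for $F$ if $0\in\partial F(x)$. If $\phi$ is continuously differentiable and $C$ is closed and convex, then $\partial(\phi+\chi_C)=\nabla\phi+N_C$, where $N_C$ is the normal cone.

\begin{definition}\label{def-KL}
 The function $F$ is a KL function of exponent $\theta\in(0,1)$ if, for each $\overline{x}\in\dom\partial F$, there is $c>0$ such that $\dist(0,\partial F(x))\ge c\,(F(x)-F(\overline{x}))^{\theta}$ whenever $x$ is close enough to $\overline{x}$ and $F(x)-F(\overline{x})$ is positive and small enough.
\end{definition}

\begin{definition}\label{def-order}
 A positive sequence $t_k\to0$ has Q-order at least $r>1$ if $t_{k+1}=O(t_k^r)$, and Q-order exactly $r$ if $t_{k+1}/t_k^r$ has a finite positive limit. It has R-order exactly $r$ if $|\log t_k|^{1/k}\to r$. For $x^k\to\overline{x}$, these terms refer to $t_k=\|x^k-\overline{x}\|$.
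\end{definition}

A sequence of R-order exactly $r$ cannot have a Q-order greater than $r$. From now on $p\ge2$ is an even integer, and the following assumption is in force.

\begin{assumption}\label{ass}
 The function $f$ has a locally Lipschitz $p$th derivative on $\mathbb{X}$, the proper lsc function $g$ is continuous relative to its domain, and $F$ is bounded below.
\end{assumption}

Let $T_x$ be the Taylor polynomial of order $p$ of $f$ at $x$, and define the model
\[
 \Theta_{x,L}(x'):=T_x(x')+g(x')+\frac{L}{p+1}\|x'-x\|^{p+1}.
\]
For $p=2$, the following method is \cite[Algorithm 1]{QianPan} with $q=3$ and zero tolerance.

\begin{algorithm}[h]
\caption{\label{alg}{\bf(Regularized method of order $p$)}}
\textbf{Initialization:} Fix $0<L_{\min}\le L_{\max}$, $\tau>1$, $\delta\in(0,1)$ and $x^0\in\dom g$.\\
\textbf{For} $k=0,1,\ldots$, as long as $0\notin\partial F(x^k)$:
\begin{enumerate}
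 \item Pick $L\in[L_{\min},L_{\max}]$.
 \item Find a stationary point $x'$ of $\Theta_{x^k,L}$ with $\Theta_{x^k,L}(x')\le F(x^k)$.
 \item If $F(x')\le F(x^k)-\frac{\delta L}{p+1}\|x'-x^k\|^{p+1}$, put $x^{k+1}=x'$ and $L_k=L$. Otherwise replace $L$ by $\tau L$ and return to step 2.
\end{enumerate}
\end{algorithm}

A \emph{run} is a sequence produced by any admissible choices in steps 1 and 2. The next result is the upper bound of Qian and Pan, in the form that we need.

\begin{proposition}\label{prop-QP}(see \cite[Theorems 3.1 and 3.2]{QianPan})
 Let $F$ be a KL function of exponent $\theta\in(0,\frac{p}{p+1})$, and consider an infinite run for which $\{x^k\}$ and $\{L_k\}$ are bounded. Then $x^k$ converges to a point $\overline{x}$, and with $t_k=\|x^k-\overline{x}\|$ and $s_k=\|x^{k+1}-x^k\|$,
 \[
  t_{k+1}=O(t_k^{\beta}),\qquad s_k/t_k\to1,\qquad\dist(0,\partial F(x^{k+1}))=O(t_k^p).
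 \]
\end{proposition}
\begin{proof}
 Step 3 gives H1, and Assumption \ref{ass} gives H3. Condition H2 holds because $\partial F(x^{k+1})$ contains $\nabla(f-T_{x^k})(x^{k+1})-L_ks_k^{p-1}(x^{k+1}-x^k)$. By \cite[Theorem 3.1]{QianPan}, a sequence satisfying H1-H3 for a KL function has finite length, so $x^k$ has a limit $\overline{x}$. Now H1, the KL inequality and H2 give $as_{k+1}^{p+1}\le F(x^{k+1})-F(\overline{x})=O(s_k^{p/\theta})$, that is, $s_{k+1}=O(s_k^\beta)$. Hence $t_{k+1}\le\sum_{j>k}s_j=O(s_k^\beta)$. Since the run is infinite, $s_k>0$, and the assertions follow from $|t_k-s_k|\le t_{k+1}$.
\end{proof}

If $\dom g$ is compact, both boundedness hypotheses are automatic. Indeed, $|f(x')-T_x(x')|=O(\|x'-x\|^{p+1})$ uniformly on $\dom g$, so step 3 succeeds once $L$ exceeds a fixed constant.

\section{Construction of the Examples}\label{sec3}

We first describe the idea. The objective depends only on variables $z\ge0$, and it is constant in other variables $u$. In the simplest case $u=(u_0,u_1)$ ranges over the convex region bounded by the curves $u_1=\kappa u_0^\gamma$ and $u_0=\kappa u_1^\gamma$, which meet at a right angle at the origin. Suppose that $u=(t,\kappa t^\gamma)$. We design the Taylor remainder so that reducing $z_0$ forces $u_0$ across the region to the other curve, while the regularization term keeps the small coordinate $u_1$ almost fixed. This long step creates a new error $z_1$, of objective value about $t^{p/\theta}$. The next step has length about $\kappa t^\gamma$, and the new error pays for it in the decrease test when $\gamma\ge\beta$ and $\kappa$ is small. With $n$ such regions visited in turn, the exponent $\gamma$ is gained only once in $n$ steps.

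\subsection{The Problems}\label{sec3.1}

Fix $0<L_{\min}\le L_{\max}$ and $\theta\in(0,\frac{p}{p+1})$, and put $\alpha:=1/(1-\theta)$. By \eqref{orders},
\begin{equation}\label{ident}
 \alpha-1=\alpha\theta,\qquad\nu=\frac{p}{\alpha-1},\qquad\alpha\nu=\frac{p}{\theta}=(p+1)\beta.
\end{equation}
We call a pair $(n,\gamma)$, with $n$ an integer, \emph{admissible} if
\begin{equation}\label{adm}
 n=1,\ \ \beta\le\gamma<\nu,\qquad{\rm or}\qquad n\ge2,\ \ \gamma\ge2,\ \ \beta^n<\gamma<\nu\beta^{n-1}.
\end{equation}
Fix such a pair. In both cases $\widehat{\gamma}:=\gamma\beta^{1-n}$ lies in $[\beta,\nu)$. Set $\varepsilon:=L_{\min}/(2pn)$ and $\Lambda:=3L_{\max}$, and choose $M>\varepsilon$ so large that
\begin{equation}\label{def-M}
 (M-\varepsilon)r^p+\varepsilon>\Lambda(9n)^{p-1}r\quad{\rm for\ all}\ r\in[0,1].
\end{equation}
Next take any $N\ge L_{\max}$, and choose $\eta$ and $\kappa$ with
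\begin{equation}\label{def-eta}
 0<\eta\le2^{-2n},\qquad2\alpha N\eta^{p+1}\le\varepsilon^{1/\theta},\qquad
 \kappa:=\begin{cases}\eta/2&{\rm if}\ n=1,\\ 1&{\rm if}\ n\ge2.\end{cases}
\end{equation}

Let $y=(y_0,\ldots,y_{4n-1})=(u,z)\in\mathbb{R}^{2n}\times\mathbb{R}^{2n}$. The indices of $u$ and $z$ are $0,\ldots,2n-1$ and are read modulo $2n$. Write $Z:=\sum_iz_i$. For a small $R\in(0,1)$ specified below, define
\begin{align*}
 D&:=\big\{(u,z)\in[0,R]^{4n}\ |\ u_i\ge\kappa u_{i+n}^{\gamma}\ {\rm for\ all}\ i\big\},\\
 Q(y)&:=\sum_{i=0}^{2n-1}\Big[\frac{M}{p+1}u_i^{p+1}+\varepsilon u_i\Big(z_i^p+\sum_{j=1}^{n-1}u_{i+j}^p\Big)-\varepsilon z_{i+1}u_i^p\Big].
\end{align*}
The set $D$ is compact and convex, and $Q$ is homogeneous of degree $p+1$. Each monomial of $Q$ is divisible by the square of a variable, so we can write $Q(y)=\sum_j\lambda_j(y)y_j^2$ with homogeneous polynomials $\lambda_j$ of degree $p-1$. We use three instances of \eqref{prob}. In each of them $C$ denotes $\dom g$.

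\begin{description}
 \item[(P1)] Let $x=y$, $C=D$, and
 \[
  f(y):=-Q(y)-\tfrac12\|y\|^2,\qquad g(y):=\tfrac1\alpha|Z|^\alpha+Q(y)+\tfrac12\|y\|^2+\chi_D(y).
 \]

 \item[(P2)] Let $\ell=1$ and $x=(y,w)$, where $w=(w_{j,l})$ with $0\le j<4n$ and $1\le l\le\ell$. With the convention $w_{j,0}:=y_j$, let
 \begin{equation}\label{lift}
  f(x):=\sum_{j,l}\big(w_{j,l}-w_{j,l-1}^2\big)+\sum_j\lambda_j(y)\big(w_{j,1}-y_j^2\big),\qquad g(x):=\tfrac1\alpha|Z|^\alpha+\chi_C(x),
 \end{equation}
 where $C:=\{(y,w)\ |\ y\in D,\ y_j^2\le w_{j,1}\le R\ {\rm for\ all}\ j\}$.

 \item[(P3)] Suppose that $\gamma=2^\ell$ for an integer $\ell\ge1$. Let $x=(y,w)$, $f$ and $g$ be as in \eqref{lift} with this $\ell$, where now $C$ consists of the points with all coordinates at most $R$ and
 \begin{equation}\label{qc}
  w_{j,l}\ge w_{j,l-1}^2\ \ {\rm for\ all}\ j,l,\qquad z_i\ge0\ \ {\rm and}\ \ u_{i+n}\ge\kappa w_{i,\ell}\ \ {\rm for}\ 0\le i<2n.
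 \end{equation}
\end{description}
Repeated squaring as in \eqref{qc} is a standard device, familiar from Khachiyan's example in semidefinite programming (see \cite{Pataki}).

Let $\Psi(y):=(y,w)$ with $w_{j,l}=y_j^{2^l}$. For (P1), put $\ell=0$ and $\Psi(y):=y$. In all three cases $C$ is a compact convex subset of the cube $[0,R]^{4n(\ell+1)}$, the $y$-part of any point of $C$ belongs to $D$, and $\Psi(D)\subset C$. Moreover,
\begin{equation}\label{lower-w}
 \mbox{if $x\in C\setminus\Psi(D)$, then some $w_{j,l}$ can be decreased slightly without leaving $C$,}
\end{equation}
namely any $w_{j,l}$ with $w_{j,l}>w_{j,l-1}^2$. We can write $F=\widetilde{F}+\chi_C$, where $\widetilde{F}$ is continuously differentiable, vanishes at $0$ and does not depend on $R$. Let $\Delta$ be the diameter of the cube. We choose $R$ so small that
\begin{equation}\label{def-R}
 \gamma R^{\gamma-1}\le\tfrac12,\qquad\sum_{l=1}^{\ell}\big(2^lR^{2^l-1}\big)^2\le1,\qquad2R+L_{\max}\Delta^p\le\tfrac14,
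\end{equation}
and that $\|\nabla^2Q\|\le1$, $|\lambda_j|\le\frac14$ and $\widetilde{F}\le1$ on the cube. In particular, $\Psi$ is $\sqrt2$-Lipschitz on $D$.

\begin{lemma}\label{lem-basic}
 For each of (P1)-(P3), the following statements hold.
 \begin{description}
  \item[(i)] $f$ is a polynomial of degree $p+1$, and $g$ is convex and continuous on $C$. The set $C$ has nonempty interior. In (P1), $F$ is convex as well.
  \item[(ii)] $F(\Psi(y))=Z^\alpha/\alpha$ for $y\in D$. The minimum of $F$ is $0$, and the set of minimizers is $S:=\{\Psi(u,0)\,|\,(u,0)\in D\}$.
  \item[(iii)] There is $c>0$ such that, for all $x\in C$,
  \begin{equation}\label{globalKL}
   \dist(0,\partial F(x))\ge\tfrac12F(x)^\theta\quad{\rm and}\quad\dist(x,S)\le c\,\dist(0,\partial F(x))^{\frac{1-\theta}{\theta}}.
  \end{equation}
  In particular, $F$ is a KL function of exponent $\theta$ whose stationary points are all global minimizers.
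 \end{description}
\end{lemma}
\begin{proof}
 {\bf(i)} In (P1), $g$ is convex because $\|\nabla^2Q\|\le1$ on $D$, and $F=|Z|^\alpha/\alpha+\chi_D$. To get an interior point of $C$, take all $y_j=R/2$ and choose $w_{j,1},\ldots,w_{j,\ell}$ successively slightly above their lower bounds. The other claims are immediate.

 \noindent
 {\bf(ii)} This is clear for (P1). Since $|\lambda_j|\le\frac14$, the function $f$ in \eqref{lift} is nonnegative on $C$ and vanishes there exactly on $\Psi(D)$.

 \noindent
 {\bf(iii)} Let $v\in\partial F(x)$. Then $\langle v,e\rangle\le\langle\nabla\widetilde{F}(x),e\rangle$ for every direction $e$ tangent to $C$ at $x$. If $x\notin\Psi(D)$, then \eqref{lower-w} and $\partial\widetilde{F}/\partial w_{j,l}\ge\frac34-2R\ge\frac12$ give $\|v\|\ge\frac12$. This suffices, because $F\le1$ on $C$ and $C$ is bounded. Now let $x=\Psi(u,z)$; we may assume $Z>0$. The curve $r\mapsto\Psi(u,(1-r)z)$, $r\in[0,1]$, lies in $C$, ends in $S$ and has speed at most $\sqrt2Z$. The derivative of $F$ along it at $r=0$ is $-Z^\alpha$. Hence $\dist(x,S)\le\sqrt2Z$ and $\sqrt2\|v\|\ge Z^{\alpha-1}=(\alpha F(x))^\theta$, which gives \eqref{globalKL}.
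\end{proof}

\subsection{Stationary Points of the Subproblems}\label{sec3.2}

In each problem, $f+Q$ is a polynomial of degree at most $p$. Therefore
\begin{equation}\label{model}
 \Theta_{x,L}(x')=F(x')+Q(y'-y)+\frac{L}{p+1}\|x'-x\|^{p+1}.
\end{equation}
The next lemma reduces the three subproblems to one system of conditions.

\begin{lemma}\label{lem-KKT}
 Let $x\in C$ and $L\in[L_{\min},L_{\max}]$, and let $x'$ be a stationary point of $\Theta_{x,L}$. Then $x'=\Psi(u',z')$ for some $(u',z')\in D$. Suppose also that $x=\Psi(u,z)$, and put $h=u'-u$, $\zeta=z'-z$, $Z'=\sum_iz_i'$ and $s=\|x'-x\|$. Then there are $c_i,c_i'\in[L_{\min}/2,\Lambda]$ and $\mu_i\ge0$ such that the numbers
 \begin{align}
  A_i&:=Mh_i^p+\varepsilon\zeta_i^p+\varepsilon\sum_{j=1}^{n-1}h_{i+j}^p+c_is^{p-1}h_i,\label{def-A}\\
  B_i&:=(Z')^{\alpha-1}-\varepsilon h_{i-1}^p+c_i's^{p-1}\zeta_i\label{def-B}
 \end{align}
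 satisfy, for all $i$,
 \begin{align}
  u_i'<R\ &\Longrightarrow\ \mu_i=A_i+\kappa\gamma(u_i')^{\gamma-1}\mu_{i+n},\label{K1}\\
  A_i>0\ &\Longrightarrow\ u_i'=\kappa(u_{i+n}')^\gamma,\label{K2}\\
  z_i'>0\ &\Longrightarrow\ B_i\le0,\qquad\quad z_i'<R\ \Longrightarrow\ B_i\ge0.\label{K3}
 \end{align}
\end{lemma}
\begin{proof}
 By \eqref{def-R}, the partial derivative of the smooth part of \eqref{model} in any $w_{j,l}'$ is at least $\frac34-2R-L_{\max}\Delta^p\ge\frac12$. So \eqref{lower-w} and stationarity force $x'=\Psi(y')$ with $y'=(u',z')\in D$. Since $\Psi$ maps the convex set $D$ smoothly into $C$, the point $y'$ is stationary on $D$ for the function
 \begin{equation}\label{reduced}
  y'\mapsto\frac1\alpha(Z')^\alpha+Q(y'-y)+\frac{L}{p+1}\|\Psi(y')-x\|^{p+1}.
 \end{equation}
 Let $x=\Psi(y)$. The derivative of the last term in $y_j'$ is
 \[
  Ls^{p-1}\Big[y_j'-y_j+\sum_{l=1}^{\ell}2^l(y_j')^{2^l-1}\big((y_j')^{2^l}-y_j^{2^l}\big)\Big]=L\omega_js^{p-1}(y_j'-y_j),
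 \]
 where $\omega_j\in[1,2]$ by the mean value theorem and \eqref{def-R}. Furthermore,
 \begin{align*}
  \frac{\partial Q}{\partial u_i}(h,\zeta)&=Mh_i^p+\varepsilon\zeta_i^p+\varepsilon\sum_{j=1}^{n-1}h_{i+j}^p+\Big[p\varepsilon\Big(\sum_{j=1}^{n-1}h_{i-j}-\zeta_{i+1}\Big)h_i^{p-2}\Big]h_i,\\
  \frac{\partial Q}{\partial z_i}(h,\zeta)&=-\varepsilon h_{i-1}^p+\big[p\varepsilon h_i\zeta_i^{p-2}\big]\zeta_i.
 \end{align*}
 In these two formulas the square brackets have absolute value at most $pn\varepsilon s^{p-1}=\frac12L_{\min}s^{p-1}$. Hence the partial derivatives of \eqref{reduced} in $u_i'$ and $z_i'$ have the forms \eqref{def-A} and \eqref{def-B}.

 Condition \eqref{K3} is stationarity on $[0,R]$. The constraints $\kappa|u_{i+n}|^\gamma\le u_i$ and $u_i\le R$ are convex and continuously differentiable, and they hold strictly when all $u_i=R/2$. So they have multipliers $\mu_i\ge0$ and $\xi_i\ge0$ with
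 \[
  \mu_i=A_i+\kappa\gamma(u_i')^{\gamma-1}\mu_{i+n}+\xi_i.
 \]
 Complementary slackness now gives \eqref{K1} and \eqref{K2}.
\end{proof}

\section{Convergence Analysis of the Examples}\label{sec4}

\subsection{An Invariant Region}\label{sec4.1}

Fix $\varrho\in(1,\nu/\widehat{\gamma})$. For $\overline{t}\in(0,R)$, let $G$ be the set of $(u,z)\in D$ that satisfy the following conditions, where $t:=u_0$:
\begin{description}
 \item[G1.] $0<t<\overline{t}$, and $u_{i+1}<2^{-i}\eta u_i^\beta$ for $0\le i\le2n-2$;
 \item[G2.] $\alpha Nt^{p+1}<z_0^\alpha$ and $z_0<t^\varrho$;
 \item[G3.] $z_i<\min\{z_0,u_{2n-1}\}$ for $i\ne0$, and $u_{i+n}-\kappa u_i^\gamma<z_0$ for $0\le i\le n-1$.
\end{description}
The set $G$ is open relative to $D$. It contains points arbitrarily close to $0$. Indeed, for small $t$ take
\[
 u_i=t^{\gamma^{i/n}},\ \ u_{i+n}=\kappa u_i^\gamma\ \ (0\le i<n),\qquad z_0=(2\alpha Nt^{p+1})^{1/\alpha},\qquad z_i=0\ \ (i\ne0).
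\]
Then G1 holds because $\kappa<\eta$ and $\gamma\ge\beta$ if $n=1$, and because $u_{i+1}=u_i^{\gamma^{1/n}}$ with $\gamma^{1/n}>\beta$ if $n\ge2$. Condition G2 holds because $(p+1)/\alpha=\nu/\beta>\varrho$, and G3 is clear.

Let $\sigma$ be the cyclic shift $\sigma(u,z):=\big((u_{i+1})_i,(z_{i+1})_i\big)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $t\to0$, uniformly in the point of $G$, in $L$ and in the choice of the stationary point.

\begin{lemma}\label{lem-step}
 If $\overline{t}$ is small enough, then the following statements hold for all $(u,z)\in G$, all $L\in[L_{\min},L_{\max}]$ and every stationary point $x'=\Psi(u',z')$ of $\Theta_{x,L}$, where $x=\Psi(u,z)$.
 \begin{description}
  \item[(i)] $u_i'=\kappa(u_{i+n}')^\gamma$ for $i=0$ and for $n<i<2n$.
  \item[(ii)] $z_1'=(1+o(1))\,\varepsilon^{\frac1{\alpha-1}}t^\nu$, and $z_i'=0$ for $i\ne1$.
  \item[(iii)] $u_i'=(1+o(1))u_i$ for $1\le i\le n$.
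  \item[(iv)] $F(x)-F(x')>\frac N2t^{p+1}>\frac{L}{p+1}\|x'-x\|^{p+1}$.
  \item[(v)] $\sigma(u',z')\in G$.
 \end{description}
\end{lemma}
\begin{proof}
 We use the notation of Lemma \ref{lem-KKT}. By G1 and feasibility, $t=u_0>u_1>\cdots>u_{2n-1}>0$ and $\kappa t^\gamma\le u_n\le u_1^{\beta^{n-1}}$. By G2 and \eqref{ident}, $z_0>(\alpha N)^{1/\alpha}t^{\nu/\beta}$. Consequently,
 \begin{equation}\label{scales}
  \kappa t^{\widehat{\gamma}}\le u_1=o(t),\qquad z_0=o(t),\qquad t^\nu=o(u_1),\qquad t^\nu=o(z_0).
 \end{equation}

 \noindent
 {\bf Step 1: no coordinate of $u$ increases.} Suppose that $h_i>0$. Since $p$ is even, $A_i>0$, so $u_i'=\kappa(u_{i+n}')^\gamma$ by \eqref{K2}. From $u_i'>u_i\ge\kappa u_{i+n}^\gamma$ we get $h_{i+n}>0$, and the same argument gives $u_{i+n}'=\kappa(u_i')^\gamma$. As $\kappa r^\gamma\le r/2$ on $[0,R]$, this forces $u_i'=0$, contrary to $h_i>0$. Thus $-u_i\le h_i\le0$ for all $i$. By feasibility of $u'$, G3 and \eqref{def-R}, we also have
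 \begin{equation}\label{slack}
  |h_{i+n}|\le z_0+\kappa u_i^\gamma-\kappa(u_i')^\gamma\le z_0+|h_i|\quad{\rm for}\ 0\le i<n.
 \end{equation}

 \noindent
 {\bf Step 2: almost all of $z_0$ is removed.} If $\zeta_i\le0$, then $|\zeta_i|\le z_i\le z_0$. If $\zeta_i>0$, then $B_i\le0$ gives $(Z')^{\alpha-1}\le\varepsilon t^p$, so $\zeta_i=O(t^\nu)$. By \eqref{scales}, $|\zeta_i|\le z_0$ in both cases. Hence $s=O(t)$, and
 \begin{equation}\label{B-asym}
  B_i=(Z')^{\alpha-1}-\varepsilon h_{i-1}^p+o(t^p)\quad{\rm for\ all}\ i.
 \end{equation}
 If $Z'>0$, then some $B_i$ is nonpositive by \eqref{K3}. So in any case $Z'=O(t^\nu)=o(z_0)$. In particular, $|\zeta_0|\ge z_0/2$, and $B_i\ge0$ for all $i$.

 \noindent
 {\bf Step 3: the step is long.} Let $H:=\max\{|h_0|,\ldots,|h_{n-1}|,|\zeta_0|\}>0$. By \eqref{slack} and Step 2, each of the $4n$ coordinates of $(h,\zeta)$ has absolute value at most $3H$. Hence $s\le\sqrt2\cdot6\sqrt nH\le9nH$. With $r=|h_0|/H$, it follows from \eqref{def-A} and \eqref{def-M} that
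 \[
  A_0\ge H^p\big[(M-\varepsilon)r^p+\varepsilon-\Lambda(9n)^{p-1}r\big]>0.
 \]
 By \eqref{K2}, $u_0'=\kappa(u_n')^\gamma=o(t)$. Thus $\|x'\|=o(t)$, while $\|x\|=(1+o(1))t$, and we obtain
 \begin{equation}\label{long}
  h_0=-(1+o(1))t,\qquad h_i=o(t)\ \ (i\ne0),\qquad s=(1+o(1))t.
 \end{equation}
 For $n<i<2n$, the sum in \eqref{def-A} contains $h_{2n}^p=h_0^p$. So $A_i\ge(\varepsilon-o(1))t^p>0$, and \eqref{K2} completes the proof of (i).

 \noindent
 {\bf Step 4: proof of (ii) and (iv).} From $B_1\ge0$, \eqref{B-asym} and \eqref{long} we get $(Z')^{\alpha-1}\ge(\varepsilon-o(1))t^p$. For $i\ne1$ this gives $B_i>0$, hence $z_i'=0$. Then $z_1'=Z'>0$, so $B_1=0$, which proves (ii). By Lemma \ref{lem-basic} (ii) and \eqref{ident},
 \begin{equation}\label{value}
  F(x')=\frac{(z_1')^\alpha}{\alpha}=(1+o(1))\frac{\varepsilon^{1/\theta}}{\alpha}t^{(p+1)\beta}=o(t^{p+1}).
 \end{equation}
 By G2, $F(x)>Nt^{p+1}$. Part (iv) now follows from \eqref{long}, $L\le N$ and $p+1\ge3$.

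 \noindent
 {\bf Step 5: proof of (iii).} We have $u_i'<R$ and $A_i=O(t^p)$ for all $i$. By \eqref{K1} and \eqref{def-R}, $\max_i\mu_i\le2\max_i|A_i|=O(t^p)$. Fix $1\le i\le n$. For $0\le j\le n-1$ we have $i\le i+j\le2n-1$, so $|h_{i+j}|\le u_i$. Also $|\zeta_i|\le\max\{z_i,z_i'\}\le u_i$, by G3, (ii) and \eqref{scales}. Thus $\mu_i\ge0$ and \eqref{K1} give
 \[
  c_is^{p-1}|h_i|\le(M+n\varepsilon)u_i^p+\gamma u_i^{\gamma-1}\mu_{i+n},
 \]
 and therefore
 \[
  |h_i|/u_i=O\big((u_i/t)^{p-1}+t\,u_i^{\gamma-2}\big).
 \]
 The first term is $o(1)$. If $\gamma\ge2$, the second is at most $t$. If $\gamma<2$, then $i=n=1$ and $u_1\ge\kappa t^\gamma$, so the second term is $O(t^{1+\gamma(\gamma-2)})=O(t^{(\gamma-1)^2})$. This proves (iii).

 \noindent
 {\bf Step 6: proof of (v).} Write $(\widetilde{u},\widetilde{z})=\sigma(u',z')$ and $\widetilde{t}=\widetilde{u}_0=u_1'\in(0,t)$. By (i)-(iii),
 \begin{equation}\label{active}
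  \widetilde{u}_{i+n}=\kappa\widetilde{u}_i^{\gamma}>0\ \ (0\le i<n),\qquad\widetilde{z}_0>0,\qquad\widetilde{z}_i=0\ \ (i\ne0),
 \end{equation}
 which gives G3. By G1, \eqref{def-eta} and \eqref{value},
 \[
  \alpha N\,\widetilde{t}^{\,p+1}<\alpha N\eta^{p+1}t^{(p+1)\beta}\le\tfrac12\varepsilon^{1/\theta}t^{(p+1)\beta}<\widetilde{z}_0^{\,\alpha}.
 \]
 Moreover, $\widetilde{z}_0=O(t^\nu)=o(\widetilde{t}^{\,\varrho})$ by (iii), \eqref{scales} and $\widehat{\gamma}\varrho<\nu$. This gives G2.

 It remains to check G1. If $n=1$, then $\widetilde{u}_1=\kappa\widetilde{u}_0^{\gamma}<\eta\widetilde{u}_0^{\beta}$. Let $n\ge2$, so that $\kappa=1$ and $\gamma\ge2$. For $0\le i\le n-1$ we have $i+2\le2n-1$, and G1 and (iii) yield
 \[
  \widetilde{u}_{i+1}\le u_{i+2}<2^{-i-1}\eta u_{i+1}^\beta\le2^{-i}\eta\widetilde{u}_i^{\beta}.
 \]
 For $n\le i\le2n-2$, this inequality, \eqref{active} and $\eta\le2^{-2n}$ yield
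 \[
  \widetilde{u}_{i+1}=\widetilde{u}_{i+1-n}^{\gamma}<\big(\eta\widetilde{u}_{i-n}^{\beta}\big)^\gamma=\eta^\gamma\widetilde{u}_i^{\beta}\le2^{-i}\eta\widetilde{u}_i^{\beta}.
 \]
 Hence $(\widetilde{u},\widetilde{z})\in G$.
\end{proof}

\subsection{Exact Convergence Orders}\label{sec4.2}

We now iterate Lemma \ref{lem-step} to determine the behavior of all runs.

\begin{theorem}\label{thm-main}
 Let $p\ge2$ be even, $\theta\in(0,\frac{p}{p+1})$ and $0<L_{\min}\le L_{\max}$, and let $(n,\gamma)$ satisfy \eqref{adm}. Consider (P1), (P2) or, if $\gamma=2^\ell$, (P3), constructed from these data. There is a nonempty open set $U\subset\dom g$, whose closure contains $0$, with the following property. For all $\tau>1$ and $\delta\in(0,1)$, every run of Algorithm \ref{alg} with $x^0\in U$ is infinite, accepts every trial point and converges to the minimizer $0$, and
 \begin{equation}\label{limits}
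  \lim_{k\to\infty}\frac{\|x^{k+n}\|}{\|x^k\|^\gamma}=\kappa,\qquad
  \lim_{k\to\infty}\frac{F(x^{k+1})}{\|x^k\|^{p/\theta}}=\frac{\varepsilon^{1/\theta}}{\alpha}.
 \end{equation}
\end{theorem}
\begin{proof}
 Step 2 of the algorithm can always be carried out, since $\Theta_{x,L}$ has a global minimizer on the compact set $C$. Fix $\overline{t}$ as in Lemma \ref{lem-step}, and put $G_k:=\sigma^{-k}(G)$. The set $D$, the function $F\circ\Psi$ and the system \eqref{def-A}-\eqref{K3} are invariant under $\sigma$. So Lemma \ref{lem-step} applies to each $G_k$, with all indices shifted by $k$.

 Call a triple $(x,L,x')$ \emph{good} if $x'\in\Psi(G_1)$ and $F(x)-F(x')>\frac{L}{p+1}\|x'-x\|^{p+1}$. We claim that each $\widehat{x}\in\Psi(G)$ has a relatively open neighborhood $V$ in $C$ such that $(x,L,x')$ is good whenever $x\in V$, $L\in[L_{\min},L_{\max}]$ and $x'$ is stationary for $\Theta_{x,L}$. If not, compactness gives a sequence of such triples that are not good and converge to some $(\widehat{x},\widehat{L},\widehat{x}')$. Since $N_C$ has a closed graph, $\widehat{x}'$ is stationary for $\Theta_{\widehat{x},\widehat{L}}$, so the limit is good by Lemma \ref{lem-step}. All the points $x'$ lie in $\Psi(D)$ by Lemma \ref{lem-KKT}, the set $\Psi(G_1)$ is open relative to $\Psi(D)$, and $F$ is continuous on $C$. Hence the triples are eventually good, a contradiction.

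 Let $U$ be the union of the sets $V\cap{\rm int}\,C$. As $C$ is the closure of its interior, the closure of $U$ contains $\Psi(G)$, and hence $0$. For any run with $x^0\in U$, the claim and Lemma \ref{lem-step} (iv)-(v) show by induction that the first trial point is always accepted and that $x^k=\Psi(u^k,z^k)\in\Psi(G_k)$ for $k\ge1$. Also $F(x^k)>0$ for all $k$, so the run does not stop, by \eqref{globalKL}.

 Let $t_k:=u^k_k$, with the lower index read modulo $2n$. By G1 and Step 1 above, $t_{k+1}<\eta t_k^\beta$. Thus $t_k\to0$, and $\|x^k\|/t_k\to1$ by \eqref{scales} and G3. For $k\ge2$, \eqref{active} gives $u^k_{k+n}=\kappa t_k^\gamma$. In iterations $k,\ldots,k+n-1$ this coordinate has the shifted indices $n,n-1,\ldots,1$. So Lemma \ref{lem-step} (iii), applied $n$ times, gives $t_{k+n}=(1+o(1))\kappa t_k^\gamma$. This is the first limit in \eqref{limits}, and the second follows from \eqref{value}.
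\end{proof}

\begin{corollary}\label{cor-exact}
 Let $p\ge2$ be even, $\theta\in(0,\frac{p}{p+1})$ and $0<L_{\min}\le L_{\max}$.
 \begin{description}
  \item[(i)] There are a polynomial $f$ of degree $p+1$ on $\mathbb{R}^4$ and a convex $g$, continuous on its compact domain, such that $F$ is convex and satisfies \eqref{globalKL}, and the following holds on a nonempty open set of initial points. For every run of Algorithm \ref{alg}, both $\{x^k\}$ and $\{F(x^k)-\min F\}$ converge with Q-order exactly $\frac{p}{\theta(p+1)}$.
  \item[(ii)] If $\theta=1/2$, the same holds in $\mathbb{R}^8$, without the convexity of $F$, with $g$ the indicator function of a compact convex semialgebraic set. For $p=2$, the objective is a cubic polynomial and the order is $4/3$.
 \end{description}
\end{corollary}
\begin{proof}
 Take $n=1$ and $\gamma=\beta$. By \eqref{limits}, both $\|x^{k+1}\|/\|x^k\|^\beta$ and $F(x^{k+1})/F(x^k)^\beta$ have finite positive limits. Problem (P1) gives (i). For (ii), use (P2), where $\alpha=2$ and $\gamma$ is rational, and move the quadratic $Z^2/2$ from $g$ to $f$. This changes neither $F$ nor $\Theta_{x,L}$.
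\end{proof}

The constraints in Corollary \ref{cor-exact} contain the power $\beta$ itself. The next result shows that the order cannot be improved even when no fractional power is allowed in the data.

\begin{corollary}\label{cor-quad}
 Let $p\ge2$ be even, $\theta=1/2$ and $0<L_{\min}\le L_{\max}$, so that $\beta=\frac{2p}{p+1}$. Given an integer $\ell\ge1$, let $n$ be the largest integer with $\beta^n<2^\ell$. There are a polynomial $f$ of degree $p+1$ and a compact set $C\subset\mathbb{R}^{4n(\ell+1)}$, defined by linear and convex quadratic inequalities, such that the following statements hold for $g=\chi_C$.
 \begin{description}
  \item[(i)] $F$ satisfies \eqref{globalKL}, and the gradients of the constraints active at the minimizer $0$ are linearly independent.
  \item[(ii)] Every run of Algorithm \ref{alg} from a certain nonempty open set converges to $0$, and both $\{x^k\}$ and $\{F(x^k)-\min F\}$ have R-order exactly $2^{\ell/n}\in(\beta,\beta^{1+1/n}]$.
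 \end{description}
 These orders tend to $\frac{2p}{p+1}$ as $\ell\to\infty$.
\end{corollary}
\begin{proof}
 Since $\beta<2$, we have $n\ge1$. Since $4p<(p+1)^2$, we have $\beta^2<p=\nu$, and so $\beta^n<2^\ell\le\beta^{n+1}<\nu\beta^{n-1}$. Thus $(n,2^\ell)$ is admissible. Use (P3), with $Z^2/2$ moved from $g$ to $f$. The constraints active at $0$ are those in \eqref{qc}. Their linearizations are the forms $w_{j,l}$, $z_i$ and $u_{i+n}-\kappa w_{i,\ell}$, which are linearly independent. By \eqref{limits}, $a_k:=-\log\|x^k\|$ tends to $\infty$ and satisfies $a_{k+n}=2^\ell a_k+O(1)$. Hence $a_k2^{-\ell k/n}$ eventually lies between two positive constants. The same is true with $-\log F(x^k)$ in place of $a_k$, again by \eqref{limits}. This proves (ii).
\end{proof}

For $p=2$, the choice $\ell=1$ gives the order $\sqrt2$ in $\mathbb{R}^{16}$, and $\ell=5$ gives $2^{5/12}\approx1.3348$.

\begin{remark}\label{rem-main}
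 {\bf(a)} With $n=1$, Theorem \ref{thm-main} realizes every Q-order in $[\beta,\nu)$. For $k\ge2$, the distance from $x^k$ to the solution set lies between $(\alpha F(x^k))^{1/\alpha}$ and $\sqrt2$ times this number, so it has the same R-order as the iterates.

 \noindent
 {\bf(b)} In the arXiv version of \cite{QianPan} dated November 2023, Theorem 3.2 (i) is stated with an arbitrarily small constant in front of $\|x^k-\overline{x}\|^\beta$. For $n=1$ and $\gamma=\beta$, the first limit in \eqref{limits} is positive, so that statement should be read with a fixed constant, as in Proposition \ref{prop-QP}. The order is unaffected.

 \noindent
 {\bf(c)} The ratio test of adaptive CR \cite{Cartis12} does not detect the long steps either. By \eqref{model} and \eqref{long}, in Lemma \ref{lem-step} we have
 \[
  \Theta_{x,L}(x')-F(x')=\frac{L-M+o(1)}{p+1}\,t^{p+1},
 \]
 while $F(x)-F(x')>\frac N2t^{p+1}$. The constant $N$ may be chosen after $M$. By taking $N$ large and $\overline{t}$ small, the ratio of the actual to the predicted decrease is as close to $1$ as we wish. On the other hand, \eqref{def-M} implies $M>L_{\max}$, so the majorization test $F(x')\le\Theta_{x,L}(x')$ of \cite{Nesterov06} rejects these steps.

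 \noindent
 {\bf(d)} In all three problems $\nabla^2f(0)$ has negative eigenvalues and $\dom g$ has nonempty interior. Thus the limit, although a global minimizer, is not second-order stationary in the sense of \cite{LPQ}, and there is no conflict with the quadratic rate proved there.
\end{remark}

\section{Piecewise Linear-Quadratic Regularizers}\label{sec5}

Corollary \ref{cor-quad} raises the question whether linear constraints would suffice. For the CR method they do not. Recall that $g$ is \emph{piecewise linear-quadratic} if $\dom g$ is a finite union of polyhedra, on each of which $g$ is a polynomial of degree at most two \cite[Definition 10.20]{RW98}. Convexity is not required. Examples are polyhedral constraints, sparsity constraints, and the $\ell_1$, SCAD and MCP penalties. The proof below compares the new iterate with a nearest minimizer, a familiar idea in this area (cf. \cite{Nesterov06,Yue19}). The additional point is that the Taylor remainder has a favorable sign, so $L_{\min}$ need not be large.

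\begin{theorem}\label{thm-plq}
 Let $p=2$, let Assumption \ref{ass} hold with a piecewise linear-quadratic $g$, and let $F$ be a KL function of exponent $\theta\in(0,2/3)$. Consider an infinite run of Algorithm \ref{alg} in which $\{L_k\}$ is bounded and each $x^{k+1}$ is a global minimizer of $\Theta_{x^k,L_k}$. If the run converges to a local minimizer $\overline{x}$ of $F$, then it has Q-order at least $\nu=2(1-\theta)/\theta$. In particular, it converges Q-quadratically if $\theta=1/2$.
\end{theorem}
\begin{proof}
 We may assume that $\overline{x}=0$ and $F(0)=0$, so that $F(x^k)$ is positive and tends to $0$. Let $t_k$ and $s_k$ be as in Proposition \ref{prop-QP}. Let $y^k$ be a point of the closed set $\{F\le0\}$ nearest to $x^k$, and put $d_k=\|x^k-y^k\|\le t_k$.

 We first recall why the KL inequality gives
 \begin{equation}\label{growth}
  d_k=O\big(F(x^k)^{1-\theta}\big);
 \end{equation}
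 the argument is standard (cf. \cite{Ioffe}). Let $c$ be the constant of Definition \ref{def-KL} at $0$, and let $c'=c(1-\theta)/2$. The coercive lsc function $\max\{F,0\}^{1-\theta}+c'\|\cdot-x^k\|$ has a minimizer $v$, which satisfies $F(v)\le F(x^k)$ and $c'\|v-x^k\|\le F(x^k)^{1-\theta}$. If $F(v)>0$, then by concavity of $r\mapsto r^{1-\theta}$ the point $v$ is a local minimizer of $(1-\theta)F(v)^{-\theta}F+c'\|\cdot-x^k\|$. The sum rule gives $\dist(0,\partial F(v))\le\frac c2F(v)^\theta$, which is impossible for large $k$. So $F(v)\le0$, and \eqref{growth} follows.

 We claim that $t_k=O(d_k)$. Suppose instead that $d_k=o(t_k)$ along a subsequence, to which we restrict $k$. For large $k$, $F(y^k)=0$ and $y^k$ is a local minimizer of $F$. Define
 \[
  E(x):=T_x(0)-f(0)=\int_0^1r\,\big\langle\big(\nabla^2f(x)-\nabla^2f(rx)\big)x,x\big\rangle\,dr.
 \]
 By Proposition \ref{prop-QP}, $t_{k+1}=o(t_k)$ and $s_k/t_k\to1$. The gradient of $T_{x^k}-f$ is $O(t_k^2)$ on the segment from $0$ to $x^{k+1}$, so $(T_{x^k}-f)(x^{k+1})=E(x^k)+o(t_k^3)$. Since $F(x^{k+1})\ge0$, global minimality yields
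 \begin{equation}\label{E-neg}
  E(x^k)+\frac{L_{\min}}3t_k^3-o(t_k^3)\le\Theta_{x^k,L_k}(x^{k+1})\le\Theta_{x^k,L_k}(y^k)=O(d_k^3)=o(t_k^3).
 \end{equation}
 The integral formula and the Lipschitz continuity of $\nabla^2f$ give $E(y^k)-E(x^k)=O(t_k^2d_k)=o(t_k^3)$. Hence $E(y^k)<0$ for large $k$.

 On the other hand, for large $k$ every polyhedral piece of $g$ that contains $y^k$ also contains $0$, and coincides near $0$ with a cone. It therefore contains the segment from $0$ to $2y^k$. So $r\mapsto g(ry^k)$ is a polynomial of degree at most two on $[0,2]$, and its second-order Taylor expansion is exact. For $\phi(r):=F(ry^k)$ this gives
 \[
  E(y^k)=\phi(1)-\phi'(1)+\tfrac12\phi''(1)-\phi(0).
 \]
 But $\phi(0)=\phi(1)=0$, and $1$ is a local minimizer of $\phi$. Thus $E(y^k)=\frac12\phi''(1)\ge0$, a contradiction. This proves the claim.

 Finally, the claim, \eqref{growth}, the KL inequality and Proposition \ref{prop-QP} give
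 \[
  t_{k+1}=O\big(F(x^{k+1})^{1-\theta}\big)=O\big(\dist(0,\partial F(x^{k+1}))^{\frac{1-\theta}{\theta}}\big)=O(t_k^\nu),
 \]
 as asserted.
\end{proof}

\begin{remark}\label{rem-largeL}
 If $\nabla^2f$ is $K$-Lipschitz near $\overline{x}$, then $|E(x^k)|\le Kt_k^3/6$. So when $L_{\min}>K/2$, inequality \eqref{E-neg} is already contradictory, and the conclusion of Theorem \ref{thm-plq} holds for any $g$ allowed by Assumption \ref{ass}. This is the usual regime in which the model locally majorizes $F$. It explains why the examples of Section \ref{sec3} must depend on the interval $[L_{\min},L_{\max}]$.
\end{remark}

\section{Conclusions}

For every even $p$ and every $\theta\in(0,\frac{p}{p+1})$, the order $\frac{p}{\theta(p+1)}$ of Qian and Pan is the exact worst-case order of the regularized method with a sufficient decrease test. For each interval of trial parameters, there is a convex problem on which all runs from an open set have this order. For the CR method and $\theta=1/2$, the order $4/3$ cannot be improved even for cubic polynomials under linear and convex quadratic constraints. Under linear constraints alone, runs with global subproblem minimizers and bounded parameters converge quadratically when their limit is a local minimizer. Our construction does not cover odd $p$, the regularization powers $q<3$ of \cite{QianPan}, or inexact solutions of the subproblems. We also do not know whether a single quadratically constrained problem can force the R-order to equal $4/3$.

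\begin{thebibliography}{99}

\bibitem{Attouch13}
Attouch, H., Bolte, J., Svaiter, B.F.:
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods.
Mathematical Programming, 137, 91-129 (2013)

\bibitem{Cartis12}
Cartis, C., Gould, N.I.M., Toint, Ph.L.:
An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity.
IMA Journal of Numerical Analysis, 32, 1662-1695 (2012)

\bibitem{Doikov22}
Doikov, N., Nesterov, Y.:
Local convergence of tensor methods.
Mathematical Programming, 193, 315-336 (2022)

\bibitem{Ioffe}
Ioffe, A.D.:
Metric regularity and subdifferential calculus.
Russian Mathematical Surveys, 55, 501-558 (2000)

\bibitem{LMZ}
Li, G., Mordukhovich, B.S., Zhu, J.:
Generalized metric subregularity with applications to high-order regularized Newton methods.
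arXiv:2406.13207 (2024)

\bibitem{LPQ}
Liu, R., Pan, S., Qian, Y.:
An inexact $q$-order regularized proximal Newton method for nonconvex composite optimization.
arXiv:2311.06871 (2023)

\bibitem{Nesterov06}
Nesterov, Y., Polyak, B.T.:
Cubic regularization of Newton method and its global performance.
Mathematical Programming, 108, 177-205 (2006)

\bibitem{Pataki}
Pataki, G., Touzov, A.:
How do exponential size solutions arise in semidefinite programming?
SIAM Journal on Optimization, 34 (2024)

\bibitem{QianPan}
Qian, Y., Pan, S.:
A superlinear convergence framework for Kurdyka-{\L}ojasiewicz optimization.
arXiv:2210.12449 (2022); statement numbers refer to the version of November 2023

\bibitem{Rebjock}
Rebjock, Q., Boumal, N.:
Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions.
arXiv:2303.00096 (2023)

\bibitem{RW98}
Rockafellar, R.T., Wets, R.J-B.:
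Variational Analysis. Springer (1998)

\bibitem{Toint24}
Toint, Ph.L.:
Examples of slow convergence for adaptive regularization optimization methods are not isolated.
arXiv:2409.16047 (2024)

\bibitem{Welzel}
Welzel, K., Liu, Y., Hauser, R.A., Cartis, C.:
Local convergence of adaptively regularized tensor methods.
arXiv:2510.25643 (2025)

\bibitem{Yue19}
Yue, M.C., Zhou, Z., So, A.M.-C.:
On the quadratic convergence of the cubic regularization method under a local error bound condition.
SIAM Journal on Optimization, 29, 904-932 (2019)

\bibitem{Zhou18}
Zhou, Y., Wang, Z., Liang, Y.:
Convergence of cubic regularization for nonconvex optimization under KL property.
Advances in Neural Information Processing Systems, 31 (2018)

\end{thebibliography}
\end{document}
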